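\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\CC}{\textnormal{C}}
\newcommand{\dH}{d^{\textnormal{H}}}

\title{\textbf{Decode or Forward: Approximate Capacity of Binary Simple 2-Level Networks with Restricted Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

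\begin{document}
\maketitle

\begin{abstract}
We study simple 2-level networks over a fixed alphabet, against an adversary who corrupts at most $t$ of the $N$ edges leaving the source. For the binary alphabet and any fixed $t$, we give a closed formula for the one-shot capacity of every such network with $m$ intermediate nodes, up to $O(m\log\log N)$ bits. For $t=1$ the same holds over every fixed alphabet. To this accuracy network decoding is all or nothing: it is optimal for each node either to decode completely or to forward. The term $\log\log N$ is necessary already for $t=1$ and $m=2$, and the cut-set Hamming bound can be off by order $\log N$.

We then examine the gain of partial decoding on the networks $\fS_{a,b,s}$ of Hojny, K\i l\i\c{c}, Kurz and Ravagnani, where it turns out to come in infinitely many steps. For one error, a fixed prime power $q$, and $a\to\infty$ with $b/\log_q a\to\beta$, the largest code has size $(1+o(1))\,q^{a+s}/((q-1)(a+s/j))$ whenever $1-1/j<\beta<1-1/(j+1)$ for an integer $j\ge1$.
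\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, the vertices of a network may compute with the packets they relay. If an adversary can corrupt any $t$ edges, the capacity over suitable large alphabets is given by a cut-set bound, and it is attained by linear operations together with an end-to-end code~\cite{CY,SKK}. Both facts fail once the adversary is confined to some of the edges~\cite{RK,BR,BKR}. Intermediate nodes may then have to decode, and the outer code has to be designed together with the network code~\cite{HKKR}.

The basic objects of this theory are the \emph{simple 2-level networks}, in which the source reaches the terminal through one layer of nodes and only the source edges are vulnerable. Beemer, K\i l\i\c{c} and Ravagnani~\cite{BKR} showed that their capacities give upper bounds for arbitrary networks. Exact values are known for some families of rate at most one~\cite{BR,BKR,HKKR}, and for small networks by computer search~\cite{Kurz,HKKR}; repeated use of a network is treated in~\cite{CMRS}. Small alphabets are especially poorly understood. For instance, the family $\fS_{a,b,s}$ introduced in~\cite{HKKR} is left open there precisely when the alphabet is small compared with the number of edges. The difficulty is that a node with more inputs than outputs can decode \emph{partially}, in a vast number of ways. The general upper bounds we know of either look at a single cut~\cite{RK}, or are packing bounds that still involve the unknown node functions~\cite{BKR}.

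This paper determines how much partial decoding is worth when the alphabet and $t$ are fixed and the network is large. Let node $i$ have $a_i$ incoming and $b_i\le a_i$ outgoing edges, for $1\le i\le m$, and let $N=\sum_i a_i$. In Theorem~\ref{thm:main} we prove that the binary capacity equals
\[
\max_{I\subseteq\{1,\dots,m\}}\Big\{\sum_{i\in I}\min\{b_i,\ a_i-t\log_2a_i\}+\sum_{i\notin I}b_i-t\log_2\max\Big\{1,\sum_{i\notin I}b_i\Big\}\Big\}+O_t(m\log\log N).
\]
The expression in braces is, up to $O_t(m)$, the rate obtained when the nodes in $I$ decode a BCH code and all other nodes forward. Schemes of this type already appear in~\cite{BKR}. What is new is the converse, which applies to arbitrary codes and arbitrary node functions. The converse holds over every alphabet. It is matched, to the stated accuracy, whenever classical codes come within a constant factor of the Hamming bound, in particular for $t=1$ over every alphabet.

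The formula shows that the redundancy of order $\log N$ is not governed by cut-set bounds (Example~\ref{ex:cut}). It also limits the cost of the non-separability phenomenon of~\cite{HKKR}. For fixed $t$ and $m$, no joint design beats the best combination of ordinary binary codes by more than $O(\log\log N)$ bits. Proposition~\ref{prop:sharp} shows that a gain of this order does occur.

Our second result resolves the error term on a large part of the family $\fS_{a,b,s}$, for $t=1$ and any fixed prime power $q$ (Theorem~\ref{thm:stairs}). In this network one node has $b$ more inputs than outputs. As $a\to\infty$, these extra edges are asymptotically useless while $q^b=o(a^{1/2})$. When $q^b$ passes $a^{1/2},a^{2/3},a^{3/4},\dots$, the $s$ outputs of that node cost only as much redundancy as $s/2,s/3,s/4,\dots$ ordinary edges. Between these thresholds, and also when $q^b/a^2\to\infty$, we obtain the capacity up to $o(1)$. Elsewhere we generally obtain only bounds.

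Section~\ref{sec:model} fixes the model. Section~\ref{sec:general} proves the general capacity formula. Section~\ref{sec:family} treats the family $\fS_{a,b,s}$ and shows that the error term is needed. Section~\ref{sec:concl} lists the questions that remain.

\section{Problem Statement and Communication Model}\label{sec:model}

Throughout, $\mA$ is an alphabet of size $q\ge2$ and $t\ge1$ is the adversarial power. We write $\dH$ for the Hamming distance, $B_t(y)$ for the Hamming ball, and $[m]=\{1,\dots,m\}$. Logarithms without a base are binary. The largest size of a code in $\mA^n$ with minimum distance at least $d$ is $A_q(n,d)$, with $A_q(0,d)=1$.

\begin{definition}
The \textbf{simple 2-level network} $\mN=([a_1,\dots,a_m],[b_1,\dots,b_m])$ has a source $S$, a terminal $T$, and intermediate nodes $V_1,\dots,V_m$. There are $a_i\ge1$ edges from $S$ to $V_i$ and $b_i\ge1$ edges from $V_i$ to $T$. The vulnerable edges are those in the set $\mU_S$ of edges leaving $S$, and $N=\sum_ia_i$ is their number.

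A \textbf{network code} consists of functions $\mF_i\colon\mA^{a_i}\to\mA^{b_i}$. The \textbf{fan-out} of a word $x=(x_1,\dots,x_m)\in\mA^{a_1}\times\dots\times\mA^{a_m}$ is
\[
\Omega(x)=\{(\mF_1(z_1),\dots,\mF_m(z_m)) : z\in B_t(x)\}.
\]
An outer code $\mC\subseteq\mA^N$ is \textbf{unambiguous} if its words have pairwise disjoint fan-outs. We let $M$ be the largest size of an unambiguous code, over all network codes. The \textbf{one-shot capacity} is $\CC_1(\mN,\mA,\mU_S,t)=\log_qM$.
\end{definition}

Since $\mF_i$ takes at most $q^{a_i}$ values, replacing $b_i$ by $\min\{a_i,b_i\}$ does not change $M$. We therefore always assume $b_i\le a_i$.

\begin{notation}
For $I\subseteq[m]$ put $\bar b_I=\sum_{i\notin I}b_i$. Define
\begin{align*}
\Phi&=\max_{I\subseteq[m]}\ A_q(\bar b_I,2t+1)\prod_{i\in I}\min\{q^{b_i},A_q(a_i,2t+1)\},\\
\Psi&=\max_{I\subseteq[m]}\ \frac{q^{\bar b_I}}{\max\{1,\bar b_I\}^t}\prod_{i\in I}\min\Big\{q^{b_i},\frac{q^{a_i}}{a_i^t}\Big\}.
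\end{align*}
We call $\Phi$ the \textbf{decode-or-forward size} of $\mN$.
\end{notation}

\begin{lemma}\label{lem:DF}
We have $M\ge\Phi$. If $q=2$ or $t=1$, then $\Phi\ge\gamma^m\Psi$ for some $\gamma=\gamma(q,t)>0$.
\end{lemma}

\begin{proof}
Fix $I$. Each node $V_i$ with $i\in I$ receives a word of its own $t$-error-correcting code of size $\min\{q^{b_i},A_q(a_i,2t+1)\}$, decodes it, and sends its index. Every other node forwards its first $b_i$ inputs. These $\bar b_I$ edges together carry one more $t$-error-correcting code, which the terminal decodes. Hence $M\ge\Phi$.

Shortened BCH codes give $A_2(n,2t+1)\ge2^n/(2n)^t$, and shortened Hamming codes give
\begin{equation}\label{eq:hamming}
A_Q(n,3)\ge Q^n/(Q^2n)
\end{equation}
for prime powers $Q$; see~\cite{MS}. For general $q$, embed $\mA$ in a field of size $Q\le2q$. Some coset of the shortened Hamming code contains at least $q^n/(4q^2n)$ words of $\mA^n$. The second claim follows by comparing $\Phi$ and $\Psi$ factor by factor.
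\end{proof}

\section{The Capacity of Simple 2-Level Networks}\label{sec:general}

In this section we show that $M$ cannot be much larger than $\Psi$. The heart of the matter is a dichotomy for a single node. If its function has small fibers, then either it turns a Hamming ball into almost as many outputs as the identity does, or the center of the ball lies in a set that is almost as sparse as a $t$-error-correcting code.

We need the skew version of the Bollob\'as set-pair inequality.

\begin{theorem}[see~\cite{Frankl,Kalai}]\label{thm:skew}
Let $E_1,\dots,E_r$ be sets of size at most $t$ and $W_1,\dots,W_r$ sets of size at most $h$. If $E_l\cap W_l=\emptyset$ for all $l$, and $E_{l'}\cap W_l\ne\emptyset$ for all $l<l'$, then $r\le\binom{t+h}{t}$.
\end{theorem}

The first lemma attaches a few coordinates to every word of a small set. The halving argument in its proof is standard for witness sets; see~\cite{KLRS}.

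\begin{lemma}\label{lem:witness}
Let $h\ge1$ be an integer and $Z\subseteq\mA^n$ with $|Z|\le2^h$. There are sets $W(z)\subseteq[n]$ of size at most $h$, for $z\in Z$, with the following property. For every $y\in\mA^n$, at most $(2h)^t$ words $z\in Z\cap B_t(y)$ agree with $y$ on $W(z)$.
\end{lemma}

\begin{proof}
Choose a coordinate on which $Z$ is not constant, and keep only the words that have the least frequent of the symbols occurring there. This at least halves the set. After at most $h$ such steps a single word $z_1$ is left. Let $W(z_1)$ be the set of chosen coordinates. Repeating the procedure with $Z\setminus\{z_1\}$, and so on, we list $Z$ as $z_1,z_2,\dots$ in such a way that all words after $z_k$ differ from $z_k$ somewhere on $W(z_k)$.

Now fix $y$, and let $z_{k_1},\dots,z_{k_r}$ be the words in question, with $k_1<\dots<k_r$. Let $E_l$ be the set of coordinates where $z_{k_l}$ differs from $y$, and let $W_l=W(z_{k_l})$. Then $E_l\cap W_l=\emptyset$. For $l<l'$, the word $z_{k_{l'}}$ differs on $W_l$ from $z_{k_l}$, and hence from $y$. Theorem~\ref{thm:skew} gives $r\le\binom{t+h}{t}\le(2h)^t$.
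\end{proof}

To apply this, many words $z\in B_t(y)$ must agree with $y$ on $W(z)$. If they do not, then $W$ tends to point at the errors, and we can use it to decode. The next lemma makes this precise.

\begin{lemma}\label{lem:decoder}
There is a constant $c=c(q,t)>0$ with the following property. Let $h\ge1$, and let a set $W(z)\subseteq[n]$ of size at most $h$ be given for every $z\in\mA^n$. Then there is a set $D\subseteq\mA^n$ with
\[
|D|\le c^{-1}h^tq^n/n^t
\]
such that, for every $y\notin D$, at least $cn^t$ words $z\in B_t(y)$ agree with $y$ on $W(z)$.
\end{lemma}

\begin{proof}
Put $\eta=2^{-t-1}$ and $\delta=\eta^t/(2t)$. If $n<4t^2/\eta^t$ we take $D=\mA^n$, so assume $n\ge4t^2/\eta^t$.

Identify $\mA$ with $\Z/q\Z$. An \emph{error} is a word of weight one, and its \emph{position} is its nonzero coordinate. Random errors are always uniform and independent. If $\varepsilon_1,\dots,\varepsilon_t$ are random errors, their positions are distinct except with probability at most $t^2/n\le\eta^t/4$. Moreover, for every word $x$,
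\begin{equation}\label{eq:point}
\Pr[\text{the positions are distinct and }\varepsilon_1+\dots+\varepsilon_t=x]\le t!/n^t.
\end{equation}

Let $y\in\mA^n$, and let $R=(r_1,\dots,r_u)$ be a tuple of errors with $1\le u\le t$. Draw $t-u$ random errors $\varepsilon'_k$. We call $R$ \emph{exposed at $y$} if, with probability at least $\delta$, the set
\[
W(y+r_1+\dots+r_u+\varepsilon'_1+\dots+\varepsilon'_{t-u})
\]
contains the position of some $r_i$. Otherwise $R$ is \emph{hidden at $y$}. Let $D$ be the set of all $y$ such that, for each $u\in[t]$, a random $u$-tuple of errors is hidden at $y$ with probability at most $\eta$.

\emph{The size of $D$.} Consider the following randomized decoder, which does not depend on $y$. It starts from a word $z$ and performs one step for each $u=t,t-1,\dots,1$. In that step it adds $t-u$ fresh random errors to a copy of the current word and applies $W$ to the result. It picks a uniform coordinate of this set and a uniform nonzero symbol, and subtracts the corresponding error from the current word. If the set is empty, it does nothing. Let $p(y\mid z)$ be the probability that the final word is $y$.

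Let $y\in D$ and $z=y+\varepsilon_1+\dots+\varepsilon_t$, with random errors $\varepsilon_i$. With probability at least $1-2^t\eta-1/4=1/4$, the positions are distinct and all nonempty subtuples of $(\varepsilon_1,\dots,\varepsilon_t)$ are exposed at $y$. Suppose this happens. If the current word is $y$ plus $u$ of the errors $\varepsilon_i$, then the next step removes one of them with probability at least $\delta/(qh)$. Therefore $p(y\mid z)\ge(\delta/(qh))^t$. By~\eqref{eq:point},
\[
\frac14\Big(\frac{\delta}{qh}\Big)^t\le\frac{t!}{n^t}\sum_{z\in\mA^n}p(y\mid z).
\]
Summing over $y\in D$ gives $|D|\le4\,t!\,(qh/\delta)^tq^n/n^t$.

\emph{Words outside $D$.} Let $y\notin D$, and choose $u$ such that a random $u$-tuple is hidden at $y$ with probability more than $\eta$. Again let $z=y+\varepsilon_1+\dots+\varepsilon_t$, and consider the tuples
\[
R_k=(\varepsilon_1,\dots,\varepsilon_{u-1},\varepsilon_k),\qquad u\le k\le t.
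\]
Given $\varepsilon_1,\dots,\varepsilon_{u-1}$, they are independent and identically distributed. By Jensen's inequality, they are all hidden with probability at least $\eta^{t-u+1}\ge\eta^t$. For each $k$, the probability that $R_k$ is hidden and $W(z)$ contains one of its positions is at most $\delta$, by the definition of a hidden tuple. Every $\varepsilon_i$ occurs in some $R_k$. So with probability at least
\[
\eta^t-t\delta-\eta^t/4=\eta^t/4,
\]
the positions are distinct and none of them lies in $W(z)$. In that case $z$ agrees with $y$ on $W(z)$. By~\eqref{eq:point}, there are at least $\eta^tn^t/(4\,t!)$ such words $z$.
\end{proof}

Together the two lemmas give the dichotomy.

\begin{proposition}\label{prop:dich}
There is a constant $c=c(q,t)\in(0,1]$ with the following property. Let $f$ be any function on $\mA^n$, and let $h\ge1$ be an integer. Call a fiber of $f$ \textbf{large} if it has more than $2^h$ elements. There is a set $D\subseteq\mA^n$ with $|D|\le c^{-1}h^tq^n/n^t$ such that every $y\in\mA^n$ satisfies at least one of the following:
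\begin{enumerate}
\item $B_t(y)$ meets a large fiber;
\item $y\in D$;
\item $|f(B_t(y))|\ge c\,n^t/h^t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define $W$ by Lemma~\ref{lem:witness} on each fiber that is not large, and put $W(z)=\emptyset$ on the large fibers. Take $D$ from Lemma~\ref{lem:decoder}, and let $c'$ be the constant of that lemma. If the first two alternatives fail, then at least $c'n^t$ words $z\in B_t(y)$ agree with $y$ on $W(z)$. Each fiber contains at most $(2h)^t$ of them, so the third alternative holds with $c=\min\{1,c'/2^t\}$.
\end{proof}

We are now ready to bound the capacity.

\begin{theorem}\label{thm:main}
For all $q\ge2$ and $t\ge1$ there is a constant $C=C(q,t)$ such that every simple 2-level network with $m$ intermediate nodes and $N\ge4$ source edges satisfies
\[
\Phi\le M\le(C\log N)^{tm}\,\Psi.
\]
If $q=2$ or $t=1$, it follows that
\[
\CC_1(\mN,\mA,\mU_S,t)=\log_q\Psi+O(m\log\log N)=\log_q\Phi+O(m\log\log N),
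\]
where the implied constants depend only on $q$ and $t$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:DF}, it suffices to prove the upper bound on $M$. Let $\mC$ be unambiguous for the network code $(\mF_1,\dots,\mF_m)$. Put
\[
h=\lceil2t\log N\rceil,\qquad \nu_i=\min\{q^{b_i},q^{a_i}/a_i^t\},\qquad I_0=\{i:\nu_i=q^{b_i}\}.
\]
For $i\in I_0$ let $D_i=\mA^{a_i}$. For $i\notin I_0$ let $D_i$ be the set that Proposition~\ref{prop:dich} provides for $\mF_i$ and $h$. In both cases
\begin{equation}\label{eq:image}
|\mF_i(D_i)|\le c^{-1}h^t\nu_i.
\end{equation}

Call $x\in\mC$ \emph{exceptional} if $B_t(x_i)$ meets a large fiber of $\mF_i$ for some $i\notin I_0$. For $i\notin I_0$ we have $q^{a_i}<q^{b_i}N^t$, so $\mF_i$ has at most $q^{a_i}/N^{2t}\le q^{b_i}/N^t$ large fibers. Hence at most $q^{b_1+\dots+b_m}/N^t$ words at the terminal have an $i$th component that is the value of a large fiber. This number is at most $\Psi$, as the term $I=\emptyset$ shows. Fan-outs are disjoint, so there are at most $m\Psi$ exceptional codewords.

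For $I\subseteq[m]$, let $\mC_I$ be the set of non-exceptional codewords $x$ with $\{i:x_i\in D_i\}=I$. It is empty unless $I\supseteq I_0$. If $I=[m]$, we look at the outputs without any attack, and~\eqref{eq:image} gives
\[
|\mC_I|\le(c^{-1}h^t)^m\prod_i\nu_i\le(c^{-1}h^t)^m\Psi.
\]
Otherwise choose $k\notin I$ with $a_k$ largest, so that $a_k\ge\bar b_I/m$. Let the adversary attack only the edges into $V_k$. By Proposition~\ref{prop:dich}, each $x\in\mC_I$ produces at least $c\,a_k^t/h^t$ different outputs. For $i\in I$, the $i$th component of each of these outputs lies in $\mF_i(D_i)$. Therefore
\[
|\mC_I|\cdot\frac{c\,\bar b_I^{\,t}}{m^th^t}\le q^{\bar b_I}\prod_{i\in I}c^{-1}h^t\nu_i.
\]
As $|I|\le m-1$, this gives $|\mC_I|\le m^t(c^{-1}h^t)^m\Psi$. Summing over $I$, we obtain
\[
|\mC|\le\big(m+2^mm^t(c^{-1}h^t)^m\big)\Psi\le(C\log N)^{tm}\Psi
\]
for a suitable $C=C(q,t)$.
\end{proof}

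\begin{example}\label{ex:cut}
Let $q=2$, and fix $m\ge2$, $t$, and a real number $0<\rho<t$. Take $a_i=n$ and $b_i=n-\lfloor\rho\log n\rfloor$ for all $i$. Theorem~\ref{thm:main} reads
\[
\CC_1(\mN,\F_2,\mU_S,t)=\sum_ib_i-\min\{t,\ m(t-\rho)\}\log n+O(\log\log n).
\]
Now consider the cut formed by the inputs of $k$ nodes and the outputs of the others. The cut-set bound of~\cite{RK} allows $A_2(kn,2t+1)\,2^{(m-k)b_1}$ codewords. The best choice is $k=1$, and it only gives $\sum_ib_i-(t-\rho)\log n+O(1)$. So the cut-set bound is off by order $\log n$.

If $\rho\le t(1-1/m)$, the capacity is within $O(\log\log n)$ of what it would be without the $m\lfloor\rho\log n\rfloor$ extra edges. This holds although those edges can carry enough redundancy for every node to correct $\lfloor\rho\rfloor$ errors, at the cost of $O(1)$ bits.
\end{example}

\begin{remark}
The condition ``$q=2$ or $t=1$'' is used only in Lemma~\ref{lem:DF}, so better classical codes extend the capacity formula. For example, a recent preprint of Yekhanin~\cite{Yek} shows that $A_q(n,5)\ge q^nn^{-2}\exp(-O_q(\sqrt{\log n}))$ for every $q$. With this bound, the formula holds for $t=2$ over every alphabet, with error term $O_q(m\sqrt{\log N})$.
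\end{remark}

\section{Partial Decoding in the Family $\fS_{a,b,s}$}\label{sec:family}

We now look inside the error term of Theorem~\ref{thm:main}, for the networks
\[
\fS_{a,b,s}=([a,b+s],[a,s]),\qquad a,s\ge1,\quad b\ge0,
\]
of~\cite{HKKR}. In this section $t=1$, the alphabet is $\F_q$ for a fixed prime power $q$, and $n=s+b$. We may assume that $V_1$ forwards, since its function could be applied at the terminal. Codewords are written $(x,y)\in\F_q^a\times\F_q^n$.

For $Z\subseteq\F_q^n$, let $\deg_Z(y)$ be the number of words of $Z$ at distance exactly one from $y$. Let $\Gamma(Z)=\{y:\deg_Z(y)>0\}$ and $\overline Z=Z\cup\Gamma(Z)$.

\subsection{Upper bounds}

The integers in our result come from the following inequality, which is in the spirit of the Kruskal--Katona theorem. We write $u^+=\max\{u,0\}$.

\begin{lemma}\label{lem:excess}
For every $j\ge1$ there is a constant $K_j=K_j(q)$ such that all $n$ and all $Z\subseteq\F_q^n$ satisfy
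\[
g_j(Z):=\sum_{y\in\F_q^n}(\deg_Z(y)-j)^+\le K_j|Z|^{1+1/j}.
\]
\end{lemma}

\begin{proof}
Two distinct words have at most $q$ common neighbors, and $(u-1)^+\le\binom u2$ for integers $u\ge0$. So $K_1=q$ works. For $j\ge2$ put
\[
K_j=\max\{K_{j-1}+q,\ q/(1-2^{-1/j})\}.
\]
We use induction on $j$, and for fixed $j$ on $n$. The case $n=0$ is trivial.

Split $Z$ according to the last coordinate into sets $Z_v\subseteq\F_q^{n-1}$, for $v\in\F_q$. Put $z=|Z|$ and $z_v=|Z_v|$. After a translation, $z_0$ is the largest of the $z_v$. We have
\[
\deg_Z(y',v)=\deg_{Z_v}(y')+|\{v'\ne v:y'\in Z_{v'}\}|.
\]
Omitting the contributions with $v'\ne0$ changes $g_j(Z)$ by at most $(q-1)\sum_{v\ne0}z_v$. What remains of the last term is zero for $v=0$, and is the indicator of $y'\in Z_0$ for $v\neq0$. Hence
\[
g_j(Z)\le g_j(Z_0)+\sum_{v\ne0}\Big((q-1)z_v+\min\{g_{j-1}(Z_v),\ g_j(Z_v)+z_0\}\Big).
\]
Let $v\ne0$. If $z_v\le z^{1-1/j}$, then
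\[
g_{j-1}(Z_v)\le K_{j-1}z_v^{1+1/(j-1)}\le K_{j-1}z_vz^{1/j}.
\]
Otherwise $z_0\le z\le z_vz^{1/j}$, and $g_j(Z_v)\le2^{-1/j}K_jz_vz^{1/j}$ because $z_v\le z/2$. In both cases the summand indexed by $v$ is at most $K_jz_vz^{1/j}$. Also $g_j(Z_0)\le K_jz_0z^{1/j}$. Adding these bounds completes the induction.
\end{proof}

\begin{lemma}\label{lem:upper}
For all integers $j,L\ge1$, the network $\fS_{a,b,s}$ satisfies $M\le q^{a+s}/((q-1)a)$ and
\begin{align}
M&\le\frac{q^{a+s}}{(q-1)(a+n/j)}\Big(1+\frac{q^b}{L}+\frac{K_jq^bL^{1/j}}{a}\Big),\label{eq:up1}\\
M&\le\frac{q^{a+s}}{(q-1)n}\Big(\frac1{(q-1)a}+\frac1L\Big)\big(jq^b+K_jL^{1+1/j}\big).\label{eq:up2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mC$ be unambiguous of size $M$. Give each $y\in\F_q^n$ the weight $w(y)=q^{-a}|\{x:(x,y)\in\mC\}|$, and write $w(Z)=\sum_{y\in Z}w(y)$. The total weight is $M/q^a$.

Suppose that $\mF_2$ is constant on $Z\ne\emptyset$. There are $q^a$ words at the terminal whose second component is this constant. A codeword with $y\in Z$ has at least $1+(q-1)a$ of them in its fan-out, and a codeword with $y\in\overline Z\setminus Z$ has at least one. Therefore
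\begin{equation}\label{eq:pack}
(q-1)a\,w(Z)+w(\overline Z)\le1.
\end{equation}
In particular $w(y)\le1/((q-1)a)$ for all $y$. Summing~\eqref{eq:pack} over the at most $q^s$ fibers of $\mF_2$ gives the first bound of the lemma.

Now put $e(Z)=\sum_yw(y)\deg_Z(y)$. Every word has $(q-1)n$ neighbors, so any partition of $\F_q^n$ into sets $Z$ satisfies
\begin{equation}\label{eq:total}
\sum_Ze(Z)=(q-1)nM/q^a.
\end{equation}

For~\eqref{eq:up1}, cut the fibers of $\mF_2$ into at most $q^s+q^n/L$ pieces of size at most $L$. By Lemma~\ref{lem:excess} and~\eqref{eq:pack}, each piece $Z$ satisfies
\[
e(Z)\le j\,w(\overline Z)+\frac{g_j(Z)}a\le j-j(q-1)a\,w(Z)+\frac{K_jL^{1/j}|Z|}a.
\]
Summing over the pieces and using~\eqref{eq:total}, we get
\[
(q-1)(n+ja)M/q^a\le j(q^s+q^n/L)+K_jL^{1/j}q^n/a,
\]
which implies~\eqref{eq:up1}.

For~\eqref{eq:up2}, let $Z$ be a whole fiber. List $\overline Z$ in order of decreasing weight, and cut the list into consecutive sets $G_1,G_2,\dots$ of $L$ words each, except that the last may be shorter. The largest weight in $G_1$ is at most $1/((q-1)a)$, and the largest weight in $G_{k+1}$ is at most $w(G_k)/L$. Since $w(\overline Z)\le1$, these largest weights add up to at most $1/((q-1)a)+1/L$. Lemma~\ref{lem:excess}, applied to $G_k$, gives
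\[
\sum_{y\in G_k}\deg_Z(y)=\sum_{z\in Z}\deg_{G_k}(z)\le j|Z|+K_jL^{1+1/j}.
\]
Thus $e(Z)\le(1/((q-1)a)+1/L)(j|Z|+K_jL^{1+1/j})$. Summing over the fibers and using~\eqref{eq:total} gives~\eqref{eq:up2}.
\end{proof}

\subsection{Lower bounds}

Let $\chi(a)$ be the least number of codes of minimum distance at least $3$ that partition $\F_q^a$. The second statement of the next lemma is due to Kabatyanskii and Panchenko~\cite{KP}, and the first one for $q=2$ to \"Osterg\aa rd~\cite{Ost}. We include a proof along the same lines.

\begin{lemma}\label{lem:chi}
As $a\to\infty$, we have $\chi(a)\sim(q-1)a$ and $A_q(a,3)\sim q^a/((q-1)a)$.
\end{lemma}

\begin{proof}
We have $q^a/\chi(a)\le A_q(a,3)\le q^a/(1+(q-1)a)$, so it suffices to bound $\chi$ from above. We view partitions as colorings in which words at distance $1$ or $2$ get different colors. The function $\chi$ is nondecreasing.

First, $\chi(qa)\le q\chi(a)$. To see this, write a word as $(x_\lambda)_{\lambda\in\F_q}$ with $x_\lambda\in\F_q^a$. Color it by the pair consisting of the color of $\sum_\lambda x_\lambda$ and the coordinate sum of $\sum_\lambda\lambda x_\lambda$. The first entry distinguishes two words at distance $1$ or $2$ unless their two differences cancel in $\sum_\lambda x_\lambda$. In that case the second entry distinguishes them.

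Fix $\epsilon>0$. By the prime number theorem, there are a power $Q\ge q$ of $q$ and a prime $p$ with $Q<p\le(1+\epsilon)(Q-1)$. For $r\ge1$, consider words consisting of $(p^r-1)/(p-1)$ blocks of length $(Q-1)/(q-1)$. Replace each block by its $q$-ary Hamming syndrome, embed the $Q$ syndromes in $\F_p$, and color the result by its $p$-ary Hamming syndrome. This is a valid coloring with $p^r$ colors, and the length is at least $p^r/((1+\epsilon)(q-1))$.

Consequently $\chi(a)\le p^rq^i$ whenever $(1+\epsilon)(q-1)a\le p^rq^i$, where $r\ge1$ and $i\ge0$. Since $\log_qp$ is irrational, the ratio of consecutive numbers of the form $p^rq^i$ tends to $1$. Thus $\chi(a)\le(1+\epsilon+o(1))(q-1)a$.
\end{proof}

All our codes are assembled by the next lemma. The outer code is a partition construction as in~\cite{Phelps}, and the function at $V_2$ sends sets of candidates as in~\cite[Theorem~12]{Kurz}.

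\begin{definition}
Let $Y\subseteq\F_q^n$ have minimum distance at least $2$, and let every word of $Y$ carry a \textbf{label}. A set $Z\subseteq\Gamma(Y)$ is \textbf{resolvable} if the words in $Y\cap\Gamma(Z)$ have pairwise different labels.
\end{definition}

\begin{lemma}\label{lem:assemble}
If at most $\chi(a)$ labels are used and $\Gamma(Y)$ is a union of $R$ resolvable sets, then $\fS_{a,b,s}$ satisfies
\[
M\ge\min\{|Y|,\ q^s-R\}\cdot q^a/\chi(a).
\]
\end{lemma}

\begin{proof}
We may assume $R<q^s$. Choose $Y'\subseteq Y$ of size $\min\{|Y|,q^s-R\}$. Partition $\F_q^a$ into codes $X_l$ of minimum distance at least $3$, indexed by $l\in\Z/\chi(a)\Z$, and regard the labels $\ell(y)$ as elements of this group. By averaging, there is a shift $r$ for which
\[
\mC=\{(x,y):y\in Y',\ x\in X_{\ell(y)+r}\}
\]
has at least $|Y'|q^a/\chi(a)$ words.

If $V_2$ receives a word of $Y'$, it names that word. If it receives a word of $\Gamma(Y')$, it names a resolvable set containing it. This needs at most $q^s$ outputs. In the first case $y$ was not corrupted, because $Y$ has minimum distance at least $2$, and the terminal decodes $x$ in $X_{\ell(y)+r}$. In the second case the error occurred in $y$, so $x$ is correct. Then $x$ determines $\ell(y)$, and the label determines $y$ among the neighbors of the named set.
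\end{proof}

\begin{notation}\label{not:blocks}
In each construction we divide the $n$ coordinates into $\mu$ \textbf{blocks}. We let $\pi(y)\in\F_q^\mu$ be the vector of block sums, choose a code $P\subseteq\F_q^\mu$ of minimum distance at least $3$, and take $Y\subseteq\pi^{-1}(P)$. Then $Y$ has minimum distance at least $2$. We write $e_i$ for unit vectors. For $z\in\Gamma(Y)$, there are a unique $v\in P$, block $B$ and $\lambda\in\F_q^*$ with $\pi(z)=v+\lambda e_B$. We call $(v,B,\lambda)$ the \textbf{type} of $z$. Every neighbor of $z$ in $Y$ has the form $z-\lambda e_i$ with $i\in B$.

If the length $d>1$ of a block $B$ is a power of $q$, we index its coordinates by $\F_d$ and put $\sigma_B(y)=\sum_{\alpha\in\F_d}\alpha\,y_{B,\alpha}$. The linear map that sends the content of $B$ to its block sum and its value of $\sigma_B$ is onto $\F_q\times\F_d$.
\end{notation}

The first construction shows that the term $\log\log N$ in Theorem~\ref{thm:main} is necessary.

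\begin{proposition}\label{prop:sharp}
Let $q=2$ and $h\ge2$. Put $a=2^h-1$, $b=h-1$, and $s=(h+1)a-b$. Then $\fS_{a,b,s}$ satisfies
\[
M\ge2^{a+s-h-1}\ge\tfrac18(\log N)\,\Psi\ge\tfrac18(\log N)\,\Phi.
\]
\end{proposition}

\begin{proof}
Use $\mu=a$ blocks of length $h+1$. Let $P$ be the Hamming code and $Y=\pi^{-1}(P)$, so that $|Y|=2^{n-h}=2^{s-1}$. Label $y$ by the sum, over all blocks, of the vectors formed by their first $h$ coordinates. There are $2^h=\chi(a)$ labels.

For $z$ of type $(v,B,1)$, consider the $2^h$ words that agree with $z$ outside $B$ and have the same parity on $B$. Their neighbors in $Y$ agree outside $B$ and have the opposite parity on $B$, so they have different labels. These resolvable sets partition $\Gamma(Y)$. Hence $R\le2^{n-h}=2^{s-1}$, and Lemma~\ref{lem:assemble} gives $M\ge2^{a+s-h-1}$.

The terms of $\Psi$ for $I=\emptyset$ and $I=\{1\}$ are $2^{a+s}/(a+s)$ and $2^{a+s}/(as)$. The other two are at most $2^{a+s+b}/(an)$. All four are at most $2^{a+s}/n$. So $2^{a+s-h-1}/\Psi\ge n/2^{h+1}\ge h/4$, while $N=(h+2)a\le4^h$. Finally, $\Phi\le\Psi$ by the Hamming bound.
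\end{proof}

\begin{example}
For $h=2$, Proposition~\ref{prop:sharp} gives a binary code of size $256$ for $\fS_{3,1,8}$. An unambiguous code has minimum distance at least $3$, and $A_2(12,3)=256$ by~\cite{BB}. Therefore $\CC_1(\fS_{3,1,8},\F_2,\mU_S,1)=8$. Here $\Phi=A_2(11,3)=144$; see~\cite{OBK}.
\end{example}

In the next construction, almost every output that $V_2$ uses to report an error covers $j$ different corruptions of each candidate word. In the remaining statements, $b$ and $s$ are functions of $a$, and $a\to\infty$.

\begin{lemma}\label{lem:grid}
Fix $j\ge2$. If $a^{1-1/j}=o(q^b)$ and $q^b=o(a^{1-1/(j+1)})$, then
\[
M\ge(1-o(1))\frac{q^{a+s}}{(q-1)(a+s/j)}.
\]
\end{lemma}

\begin{proof}
If $s<a^{0.9}$, the claim follows from $M\ge A_q(a+s,3)$ and Lemma~\ref{lem:chi}. So assume $s\ge a^{0.9}$; then $n\sim s$. Let $\omega=q^b/a^{1-1/j}$, and let $d$ be the largest power of $q$ not exceeding $a^{1/j}/\sqrt\omega$. The hypotheses give $d\to\infty$ and
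\begin{equation}\label{eq:d}
d^j=o(a),\qquad a=o(dq^b),\qquad d=o(q^b).
\end{equation}
Write $n=jdk+\rho$ with $0\le\rho<jd$. Take $k$ \emph{groups}, each consisting of $j$ blocks of length $d$, and $\rho$ further blocks of length one. Thus $\mu=jk+\rho$. We choose $P$ at the end. Put $Y=\pi^{-1}(P)$ and $Y_v=\pi^{-1}(v)$. Define a linear map $\ell\colon\F_q^n\to\F_d^j$ whose $i$th component is the sum of $\sigma_B(y)$ over the $i$th blocks $B$ of all groups.

\emph{Resolvable sets for one $v\in P$.} For now we label $Y_v$ by $\ell$. Let $z$ have type $(v,B,\lambda)$, where $B$ belongs to the group $G$. For every other block $B'$ of $G$, there is a unique $\alpha_{B'}\in\F_d$ with $\sigma_{B'}(z)+\lambda\alpha_{B'}=\sigma_B(z)$. Define the \emph{center} of $z$ as
\[
c=z+\lambda\sum_{B'\in G\setminus\{B\}}e_{B',\alpha_{B'}}.
\]
Collect into one set all words $z$ with the same $v$, $G$, $\lambda$ and $c$. Every neighbor in $Y$ of such a word has the form $c-\lambda\sum_{B'\in G}e_{B',\alpha_{B'}}$ for some tuple $\alpha\in\F_d^j$, and its label is $\ell(c)-\lambda\alpha$. The label determines $\alpha$, and hence the neighbor. So the set is resolvable.

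The block sums of a center are determined by $(v,G,\lambda)$, and its $j$ values $\sigma_{B'}(c)$, for $B'\in G$, are equal. There are therefore at most $q^{n-\mu}/d^{j-1}$ centers for each $(v,G,\lambda)$.

To handle the blocks of length one, note that $\ell$ takes all values equally often on $Y_v$. So $Y_v$ splits into $q^{n-\mu}/d^j$ sets $Y''$ on which $\ell$ is injective. For each block $\{i\}$ and each $\lambda\ne0$, the sets $Y''+\lambda e_i$ are resolvable and cover the words of type $(v,\{i\},\lambda)$. Altogether, $\Gamma(Y_v)$ is a union of at most
\[
R_0=(q-1)(kd+\rho)\,q^{n-\mu}/d^j
\]
resolvable sets.

\emph{Merging.} Let $g=\lfloor\chi(a)/d^j\rfloor$, so that $gd^j\sim(q-1)a$. Suppose that $g$ divides $|P|$, and split $P$ into batches of size $g$. Label $y\in Y_v$ by $\ell(y)$ together with the index of $v$ in its batch. This uses at most $\chi(a)$ labels. If we take one of the above sets for each $v$ in a batch, their union is resolvable. Hence $\Gamma(Y)$ is a union of $R\le|P|R_0/g=\theta|Y|$ resolvable sets, where
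\[
\theta=\frac{(q-1)(kd+\rho)}{gd^j}\sim\frac{s}{ja}.
\]

\emph{The choice of $P$.} Let $|P|$ be the largest multiple of $g$ not exceeding $q^{\mu-b}/(1+\theta)$. By~\eqref{eq:d},
\[
\mu\le n/d+jd=o(q^b(1+\theta)),
\]
so a code of this size exists by~\eqref{eq:hamming}. For large $a$ we have $\mu\ge n/d-j\ge n^{0.4}$, whereas $gq^b(1+\theta)$ is bounded by a fixed power of $n$. The rounding is thus negligible. We obtain $|Y|=|P|q^{n-\mu}\sim q^s/(1+\theta)$ and $|Y|+R\le q^s$. Lemmas~\ref{lem:chi} and~\ref{lem:assemble} conclude the proof.
\end{proof}

The last construction uses Preparata codes. We need the following fact: for $d=4^r$ with $r\ge2$, the binary extended Hamming code of length $d$ is partitioned into $d/2$ translates of a code of minimum distance $6$; see~\cite{BLW}.

\begin{lemma}\label{lem:prep}
If $q=2$, $a^{3/2}=o(2^b)$ and $2^b=o(a^2)$, then
\[
M\ge(1-o(1))\frac{2^{a+s}}a\min\Big\{1,\frac{2^{b+1}}n\Big\}.
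\]
\end{lemma}

\begin{proof}
If $n\le2^b$, both nodes can decode, and the claim follows from Lemmas~\ref{lem:DF} and~\ref{lem:chi}. Assume $n>2^b$. Let $d=4^r$ be the largest power of $4$ not exceeding $a$. Take $k=\lfloor n/d\rfloor$ \emph{full} blocks of length $d$. Put the remaining coordinates into at most two \emph{short} blocks of length at most $d/2$. Then $k\to\infty$ and $\mu\sim n/d$.

We assign to the content $u$ of each block a value $\psi(u)\in\F_2^{2r-1}$. On a short block, $\psi$ is a linear map that takes different values on the unit vectors. On a full block, let $H$ be the extended Hamming code, that is, the set of even words with $\sigma(u)=0$. The \emph{center} of $u$ is $u+e_{\sigma(u)}$, which lies in $H\cup(H+e_0)$. Index the $d/2$ translates in the partition of $H$ by $\F_2^{2r-1}$. Give each word of $H$ the index of its translate, and give the same index to its shift by $e_0$. Let $\psi(u)$ be the index of the center of $u$. Then $\psi$ takes all values equally often on the even words, and also on the odd words.

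Let $P$ have size $A_2(\mu,3)$, and let $Y$ be the set of words $y\in\pi^{-1}(P)$ whose values of $\psi$, summed over all blocks, give zero. By Lemma~\ref{lem:chi},
\[
|Y|=|P|\,2^{n-\mu}\cdot2/d\sim2^{n+1}/n.
\]
Label $y$ by the sum of $\sigma_B(y)$ over the full blocks. There are $d\le\chi(a)$ labels.

For a full block $B$, call a set of $d$ words a \emph{$B$-star} if they agree outside $B$ and have the same center in $B$. Both $\pi$ and the values of $\psi$ are constant on a $B$-star, so $Y$ is a disjoint union of $|Y|/d$ such stars. The labels within a star are all different.

Let $z$ have type $(v,B,1)$. Its neighbors in $Y$ agree outside $B$, and hence they have the same value of $\psi$ on $B$. If $B$ is short, this means that there is only one neighbor. If $B$ is full, the centers of the neighbors have the same parity, the same index, and mutual distance at most $4$, so they coincide. Thus all neighbors of $z$ in $Y$ lie in a single star: a $B$-star if $B$ is full, and a star of the first full block otherwise.

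Grouping the words $z$ by this star, we cover $\Gamma(Y)$ with
\[
R\le k|Y|/d=O(2^n/a^2)=o(2^s)
\]
resolvable sets. Now apply Lemmas~\ref{lem:chi} and~\ref{lem:assemble}.
\end{proof}

We can now put the upper and lower bounds together.

\begin{theorem}\label{thm:stairs}
Fix a prime power $q$ and an integer $j\ge1$. Let $a\to\infty$, and let $b\ge0$ and $s\ge1$ depend on $a$ in any way. Let $M$ be the largest size of an unambiguous code for $\fS_{a,b,s}$ with $t=1$, and put
\[
\Delta_j=\frac{q^{a+s}}{(q-1)a}\min\Big\{1,\ \frac{jq^b}{(q-1)(s+b)}\Big\}.
\]
\begin{enumerate}
\item Suppose that $q^b=o(a^{1-1/(j+1)})$. If $j\ge2$, suppose also that $a^{1-1/j}=o(q^b)$. Then
\[
M\sim\frac{q^{a+s}}{(q-1)(a+s/j)}.
\]
\item If $a^{1+1/j}=o(q^b)$, then $(1-o(1))\Delta_1\le M\le(1+o(1))\Delta_j$. In particular, $M\sim\Delta_1$ if $a^2=o(q^b)$.
\item If $q=2$, $a^{3/2}=o(2^b)$ and $2^b=o(a^2)$, then $M\sim\Delta_2$.
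\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply~\eqref{eq:up1} with $L=\lceil a^{j/(j+1)}\rceil$. The last factor is $1+O(q^ba^{-j/(j+1)})=1+o(1)$, and $n\ge s$. The lower bound is Lemma~\ref{lem:grid} for $j\ge2$. For $j=1$ it follows from $M\ge A_q(a+s,3)$ and Lemma~\ref{lem:chi}.

For the second part, choose $L$ with $a=o(L)$ and $L^{1+1/j}=o(q^b)$. Then~\eqref{eq:up2} and the first bound of Lemma~\ref{lem:upper} give $M\le(1+o(1))\Delta_j$. Letting both nodes decode gives $M\ge A_q(a,3)\min\{q^s,A_q(n,3)\}$, which is asymptotic to $\Delta_1$ by Lemma~\ref{lem:chi}.

The third part follows from the second with $j=2$ and from Lemma~\ref{lem:prep}.
\end{proof}

\begin{remark}
Suppose that $a+q^b=o(s)$ and $b/\log_qa\to\beta$. Then $\Phi\sim q^{a+s}/((q-1)s)$ for $\beta<1$, and $\Phi\sim\Delta_1$ for $\beta>1$. Table~\ref{tab} records the resulting gain of optimal codes over decode-or-forward. For $\beta<1$, each jump of this gain takes place within a bounded range of values of $b$, in the sense made precise by the first part of Theorem~\ref{thm:stairs}.
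\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Range of $\beta$ & Behavior of $M/\Phi$\\
\hline\hline
$0\le\beta<1/2$ & tends to $1$\\
$1-1/j<\beta<1-1/(j+1)$, with $j\ge2$ & tends to $j$\\
$\beta=1$ & can be unbounded (Proposition~\ref{prop:sharp}, $q=2$)\\
$\beta>1+1/j$ & at most $j+o(1)$\\
$3/2<\beta<2$ and $q=2$ & tends to $2$\\
$\beta>2$ & tends to $1$\\
\hline
\end{tabular}
\caption{The gain of partial decoding in $\fS_{a,b,s}$ when $a+q^b=o(s)$.}\label{tab}
\end{table}

\section{Conclusions and Future Research Questions}\label{sec:concl}

For fixed $t$ and $m$, we determined the binary capacity of all simple 2-level networks up to $O(\log\log N)$, and did the same over every alphabet for $t=1$. Decoding or forwarding at each node is optimal to this accuracy, and in general not to any better order. In the family $\fS_{a,b,s}$ we computed the gain of partial decoding asymptotically on infinitely many parameter ranges.

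Our results leave the following questions open.

\begin{enumerate}
\item For $1<\beta\le2$, Theorem~\ref{thm:stairs} determines $M$ in general only up to a constant factor, apart from the binary range $3/2<\beta<2$. Is $M\sim\Delta_j$ whenever $j\ge2$ and $1+1/j<\beta<1+1/(j-1)$? Our method would require analogues of the Preparata codes that correct $j$ errors. What happens at the thresholds themselves?
\item For $q>2$ and $t\ge2$, our upper bound is expressed through the Hamming bound and not through $A_q(n,2t+1)$. Is $M$ still within a polylogarithmic factor of $\Phi$ for fixed $q$, $t$ and $m$? A positive answer would reduce the network problem to the classical one over every alphabet.
\end{enumerate}

\end{document}
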